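# Almost Exact Recovery in Label Spreading with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label Spreading clusters a graph by extending a few known labels with the normalized Laplacian. On the symmetric Stochastic Block Model, it is known to achieve almost exact recovery when a constant fraction $r$ of the nodes is labeled. We give a necessary and sufficient condition for almost exact recovery, valid for all average degrees above the connectivity threshold, for vanishing signal strength, and down to one label per community. When $r\to0$, we also find the limit law of the score of a typical node and an explicit formula for the misclassification rate. The answer is not monotone in the number of labels. For instance, with logarithmic degrees, constant signal strength and $r=(\log n)^{-\alpha}$, $\alpha>0$, recovery is almost exact if and only if $\alpha$ is not an integer.

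**Keywords:** Semi-supervised clustering · label spreading · low label rate · misclassification rate · stochastic block model.

## 1 Introduction and previous work

In semi-supervised graph clustering, the communities of some nodes are given, and those of the other nodes have to be inferred from the edges. A standard approach is to extend the known labels by minimizing a quadratic energy, built on the graph Laplacian [19] or on the normalized Laplacian [18]. The second choice is called Label Spreading. Since labels are costly, one would like to know how many of them the method needs.

The usual test case is the Stochastic Block Model (SBM), surveyed in [1]. Avrachenkov and Dreveton [2] proved that, on the symmetric SBM, Label Spreading misclassifies only $o(n)$ of the $n$ nodes if the average degree $d$ diverges and the fraction $r$ of labeled nodes is constant. They left the case $r\to0$ open.

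Later guarantees for block models mostly concern other estimators. The same authors [3] studied a relaxation of the maximum a posteriori estimator, which tolerates noisy labels. With correct labels, their guarantee requires $r^3d\to\infty$. Fraiman and Nisenzon [11] analyzed quasi-stationary distributions for constant $r$, and Calder and Drenska [8] gave sufficient conditions for $p$-Laplace learning. Bonald and de Lara [4] showed that a centered harmonic extension is consistent on a deterministic block model. Local and message-passing algorithms with revealed labels are studied in [6, 12].

It is also known, from geometric and high-dimensional data, that Laplacian methods degenerate when labels are scarce [9, 14, 16]. Calder, Cook, Thorpe and Slepčev [7] explained this heuristically. They described the solution as a constant bias, set by the degrees of the labeled nodes, plus the solution of a Poisson equation with sources at these nodes.

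The present work settles the case $r\to0$ for the unmodified algorithm of [2], above the connectivity threshold. We compute its misclassification rate (Theorem 2) and deduce exactly when recovery is almost exact (Theorem 1). Three consequences are worth noting, all for constant signal strength.

- Label Spreading can succeed with far fewer labels than $r^3d\to\infty$ requires. For logarithmic degrees, $r$ can be as small as $\exp(-\Theta(\log^2 d))$, and no smaller.
- It fails whenever $r$ is of order $1/d,\ 1/d^2,\ 1/d^3,\dots$, although it may succeed between these values. Removing labels can therefore turn failure into success.
- Even with perfectly balanced labels, it fails unless $r^3nd\to\infty$. On a dense graph, it succeeds if and only if the number of labels is much larger than $n^{1/3}$.

Our starting point is the decomposition suggested in [7], which we make rigorous on the SBM. We also borrow the spectral bound of [13], the coupling of SBM neighborhoods with trees [15], and the second moment method on such trees [10]. The new steps are a central limit theorem for the bias and a sharp expansion of the solution at nodes far from all labels.

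Section 2 recalls the algorithm. Section 3 states and proves the results, and Section 4 lists open questions. Auxiliary estimates are proved in the Appendix.

## 2 Label Spreading and the normalized Laplacian matrix

Consider a graph $G$ on $n$ nodes, with adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Put $N=D^{-1/2}AD^{-1/2}$, so that the normalized Laplacian is $\mathcal L=I-N$. The standard Laplacian is denoted by $\Delta=D-A$.

Node $i$ belongs to community $\sigma_i\in\{-1,1\}$. The sets of labeled and unlabeled nodes are $\ell$ and $u$, and $m=|\ell|=rn$. The vector $y$ equals $\sigma$ on $\ell$ and $0$ on $u$.

As in [2], Label Spreading minimizes $\operatorname{tr}(X^T\mathcal LX)$ over the $n\times2$ matrices $X$ whose labeled rows are the indicators of the true communities. It assigns each node to the column with the larger entry. The decision is thus the sign of the score $x=X_{\cdot1}-X_{\cdot2}$, which solves
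$$x_i=\sigma_i\quad(i\in\ell),\qquad x_i=(Nx)_i\quad(i\in u).\tag{1}$$
This determines $x$ on every connected component that contains a labeled node. We set $x=0$ on the other components.

The misclassification rate is
$$\mathrm{err}=\frac1n\,\#\{i:\sigma_ix_i\le0\}.$$
Recovery is *almost exact* if $\mathrm{err}\to0$ in probability or, equivalently, if $\mathbf E\,\mathrm{err}\to0$.

## 3 Analysis on random SBM graphs

Distinct nodes are joined independently, with probability $p$ inside a community and $q$ across communities. The parameters $p,q,r$ may all depend on $n$. We write
$$d=\frac{n(p+q)}2,\qquad \theta=\frac{p-q}{p+q},\qquad \chi=\frac{p(1-p)+q(1-q)}{p+q},$$
and we fix an arbitrarily small constant $\eta>0$.

**Assumption 1 (Symmetric SBM)** *Both communities have $n/2$ nodes, $\eta p\le q<p$, and $q\le1-\eta$.*

**Assumption 2 (Connectivity regime)** *The average degree satisfies $d\ge(1+\eta)\log n$.*

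**Assumption 3 (Balanced random labels)** *In each community, $m/2$ nodes are labeled, uniformly at random and independently of the graph, where $2\le m\le(1-\eta)n$.*

The signal strength $\theta$ may tend to zero, but it stays away from one. The factor $\chi$ lies in $[\eta^2/2,1]$ and tends to one when $p\to0$. Here is our main result.

**Theorem 1 (Criterion for almost exact recovery).** *Let Assumptions 1–3 hold, and put $k_*=\lceil\log(1/r)/\log d\rceil$. Label Spreading achieves almost exact recovery if and only if*
$$\text{(C1)}\ \ r(d^{k_*-1}-1)\to0,\qquad \text{(C2)}\ \ r(d\theta^2)^{k_*}\to\infty,\qquad \text{(C3)}\ \ r^3nd\,\theta^{2k_*}\to\infty .$$

Condition (C1) says that a typical unlabeled node has no labeled node at distance less than $k_*$. Condition (C2) says that the labels at distance $k_*$ give a reliable majority vote. Condition (C3) says that this vote outweighs a global bias, caused by the random degrees of the labeled nodes.

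For $r\to0$, the criterion comes from the following more precise statement, in which $\Phi$ is the standard normal distribution function.

**Theorem 2 (Misclassification rate).** *Let Assumptions 1–3 hold. Let $k=k(n)\ge1$ be integers, possibly unbounded, such that $rd^{k-1}\to0$. Put $\lambda=rd^k$.*

*(i) If $\lambda\to\infty$, then*
$$\mathbf E\,\mathrm{err}=\Phi\left(-\frac{\theta^k}{1-\theta}\Big(\frac{\chi}{rd^k}+\frac{\chi}{4r^3nd}\Big)^{-1/2}\right)+o(1).$$

*(ii) If $\lambda\to\lambda_\infty\in(0,\infty)$, then $\liminf\mathbf E\,\mathrm{err}>0$. If moreover $k$ and $\theta$ are constant, $r^3nd\to\infty$, and $\lambda_\infty\theta^{k+1}/(1-\theta)$ is not an integer, then*
$$\mathbf E\,\mathrm{err}\to\Pr\Big(\Pi_--\Pi_+>\frac{\lambda_\infty\theta^{k+1}}{1-\theta}\Big),$$
*where $\Pi_\pm$ are independent Poisson variables with means $\lambda_\infty(1\pm\theta^k)/2$.*

**Corollary 1 (Constant signal strength).** *Let Assumptions 1–3 hold with $\theta$ constant, and let $\alpha,\beta>0$.*

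*(a) If $d\asymp\log n$ and $r\asymp(\log n)^{-\alpha}$, recovery is almost exact if and only if $\alpha$ is not an integer.*

*(b) If $d\asymp n^\beta$ and $r\asymp n^{-\alpha}$, recovery is almost exact if and only if $3\alpha<1+\beta$ and $\alpha/\beta$ is not an integer.*

*(c) Let $K=\min\big\{\frac{\log(nd)}{3\log d},\ \frac{\log d}{2\log(1/\theta)}\big\}$. Almost exact recovery requires $r\ge d^{-K}$ for large $n$. For every $\epsilon\in(0,1)$, it holds for some sequence $r\le d^{-(1-\epsilon)K}$.*

We first treat a linear number of labels (Section 3.1). For $r\to0$, we split the score into a bias and a remainder (Section 3.2). We then find the law of the bias (Section 3.3) and of the whole score (Section 3.4). The three statements above follow in Section 3.5.

**Conventions.** The constant $C$ depends only on $\eta$ and may change from line to line, and $n$ is large. The norm $\|\cdot\|$ is Euclidean or spectral. We put $s_i=\sqrt{d_i/d}$ and $h_i=x_i/s_i$, with $h_i=0$ at isolated nodes. Then $Ns=s$, and (1) gives $(\Delta h)_i=0$ for $i\in u$.

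Let $R,R'$ be independent uniform nodes, independent of $(G,\ell)$, so that $\mathbf E\,\mathrm{err}=\Pr(\sigma_Rx_R\le0)$. We use two consequences of Markov's inequality without further comment.

- If a vector $\xi$ depends on $(G,\ell)$, then $\xi_R=O_P(\|\xi\|/\sqrt n)$ and $\xi_R=O_P(\|\xi\|_1/n)$.
- If $\xi$ depends on $G$ only, its restriction to $\ell$ satisfies $\|\xi_\ell\|=O_P(\sqrt r\|\xi\|)$ and $\|\xi_\ell\|_1=O_P(r\|\xi\|_1)$.

### 3.1 Mean field approximation for a linear number of labels

The next bound does not use Assumption 2. It therefore contains the theorem of [2], however slowly $d$ diverges.

**Proposition 1.** *Under Assumptions 1 and 3, if $d\ge1$, then*
$$\mathbf E\,\mathrm{err}\le\frac4{rd}+\frac{4}{r^2\theta\sqrt d}.$$
*Conversely, if $d\to\infty$ and $d\theta^2$ stays bounded, then $\liminf\mathbf E\,\mathrm{err}>0$.*

*Proof.* Fix $\ell$. The mean field solution $x^{MF}$ of [2] equals $\sigma$ on $\ell$ and $\bar x\sigma$ on $u$, where $\bar x=r\theta/(1-\theta+r\theta)\ge r\theta$. We have $\bar x=\theta(r+(1-r)\bar x)$. Hence, for $i\in u$, the variable $(\Delta x^{MF})_i=\sum_jA_{ij}(x^{MF}_i-x^{MF}_j)$ has mean zero. Its variance is at most $4d$.

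Let $f=h-x^{MF}$, and let $d_i^\ell$ be the number of labeled neighbors of $i$. For $i\in u$,
$$d_i|f_i|\le\sum_jA_{ij}|f_j|+|(\Delta x^{MF})_i|.$$
Summing over $i\in u$ gives
$$\sum_{i\in u}d_i^\ell|f_i|\le\sum_{j\in\ell}d_j|f_j|+\sum_{i\in u}|(\Delta x^{MF})_i|.$$
For $j\in\ell$ we have $d_j|f_j|\le|d_j-d|$, so the right-hand side has expectation at most $2n\sqrt d$. A misclassified node with $d_i^\ell\ge rd/2$ contributes at least $r^2\theta d/2$ to the left-hand side. By Chebyshev's inequality, $\Pr(d_i^\ell<rd/2)\le4/(rd)$ for $i\in u$. This proves the bound.

For the converse, note that $\theta\to0$, so $p\le1-\eta/2$. Take unlabeled nodes $i,i'$ with $\sigma_i=1=-\sigma_{i'}$, and let $\Pr'$ be the law of the graph when their communities are exchanged. The Kullback–Leibler divergence between the two laws satisfies
$$\mathrm{KL}\le\frac{2n(p-q)^2}{\min\{p(1-p),q(1-q)\}}\le Cd\theta^2.$$
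The Bretagnolle–Huber inequality [17, Lemma 2.6] gives $\Pr(x_i\le0)+\Pr'(x_i>0)\ge\frac12e^{-\mathrm{KL}}$. By symmetry, each term on the left is at most $\mathbf E\,\mathrm{err}/(1-r)$. □

### 3.2 Decomposition of the solution

In Sections 3.2–3.4, Assumptions 1–3 hold and $r\to0$. Lemma 4 in the Appendix provides an event $\Omega$, of probability $1-o(1)$, on which all degrees are of order $d$ and $N$ is close to its mean field value. Define
$$c=\frac{s^Tx}{\|s\|^2},\qquad z=x-cs,\qquad w=(I-N)x,\qquad M=N-\frac{ss^T}{\|s\|^2}.$$
We call $c$ the *bias*. The vector $w$ is supported on $\ell$ and orthogonal to $s$, and $w=(I-N)z=(I-M)z$. Consequently, for every integer $T\ge1$,
$$x=cs+\sum_{t<T}N^tw+N^Tz.\tag{2}$$
Here and below, $N^T$ denotes a power of the symmetric matrix $N$.

Two small parameters will measure the errors:
$$\kappa=\theta\sqrt r+d^{-1/2},\qquad\gamma=\kappa+\|s_\ell-1_\ell\|/\sqrt m .$$
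Since $\mathbf E(s_j-1)^2\le2/d$, we have $\mathbf E\gamma^2\le C\kappa^2\to0$, also conditionally on $\ell$. On $\Omega$, Lemma 4(ii) gives $\|M\xi\|\le C\kappa\|\xi\|$ for every $\xi$ supported on $\ell$. For such $\xi$, therefore,
$$\|(I-M)^{-1}\xi-\xi\|\le C\kappa\|\xi\|.\tag{3}$$

**Lemma 1.** *On $\Omega$, we have $\|w\|+\|z\|\le C\sqrt m$ and $\|w-y\|+\|z-y\|\le C\gamma\sqrt m$.*

*Proof.* By (3), $\|z-w\|\le C\kappa\|w\|$. The constraint on $\ell$ reads
$$cs_\ell+w_\ell=\sigma_\ell-(z-w)_\ell .$$
The two vectors on the left are orthogonal, so $\|w\|\le\sqrt m+C\kappa\|w\|$. This gives the first claim. Now take the scalar product with $s_\ell$. Since $s_\ell^T\sigma_\ell=(s_\ell-1_\ell)^T\sigma_\ell$, we get $|c|\le C\gamma$. The second claim then follows from the same equation. □

Let $\mu$ be the second largest eigenvalue of $N$, and let $v$ be the unit eigenvector given by Lemma 4(iii).

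**Lemma 2.** *We have $v^Tz=O_P(\sqrt{rm})$, and for any integers $T=T(n)\ge1$,*
$$(N^Tz)_R=O_P\Big(r\big(\theta+Cd^{-1/2}\big)^T+C^T\sqrt{r/d^T}\Big).\tag{4}$$
*If $T$ is constant, and $d\theta^2$ either stays bounded or tends to infinity, then*
$$(N^Tz)_R=\big(\sigma_R+o_P(1)\big)\frac{r\theta^T}{1-\theta}+O_P\Big(\sqrt{r/d^T}\Big).\tag{5}$$

*Proof.* We have $v^Tz=v^Tw/(1-\mu)$ and $|v^Tw|\le\|v_\ell\|\,\|w\|=O_P(\sqrt{rm})$. As $z\perp s$, on $\Omega$,
$$\|N^Tz-\mu^T(v^Tz)v\|\le(C/\sqrt d)^T\|z\|.$$
This gives (4). If $d\theta^2$ is bounded, (5) follows from (4).

If $d\theta^2\to\infty$, then on $\Omega$ we have $\mu=\theta(1+o(1))$ and $\|v-\sigma/\sqrt n\|=o(1)$. Thus $\sqrt n\,v_R=\sigma_R+o_P(1)$ and $\|v_\ell-\sigma_\ell/\sqrt n\|=o_P(\sqrt r)$. With Lemma 1, this yields $v^Tw=(1+o_P(1))\,m/\sqrt n$, and (5) follows. □

### 3.3 Fluctuations of the bias

The estimate $|c|\le C\gamma$ is much too weak, because $c$ has to be compared with $r\theta^k$. We obtain its true size by measuring the effect of a single edge.

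**Proposition 2 (Central limit theorem for the bias).** *Let $\tau=\sqrt{\chi/(4md)}$. Then $c/\tau$ converges in law to a standard normal variable.*

*Proof.* Fix $\ell$, and put $c_0=\frac1{2md}\sum_{j\in\ell}\sigma_jd_j$. The sum has mean zero and variance $\chi md(1+O(r))\to\infty$. It is a linear combination of independent edge indicators with bounded coefficients. So $c_0/\tau$ is asymptotically standard normal, and it remains to prove that $\sqrt{md}\,(c-c_0)\to0$ in probability.

*Step 1: hitting times.* We work on $\Omega$. Let $H_i$ be the expected time for the simple random walk started at $i$ to reach $\ell$. Then $H=0$ on $\ell$, and $\Delta H=D1-\omega$ for a vector $\omega$ supported on $\ell$.

Put $\phi_i=rs_iH_i$ and $\rho_i=r\omega_i/(ds_i)$. Then $(I-N)\phi=rs-\rho$, and in particular $s^T\rho=r\|s\|^2$. Since $Ms=0$, it follows that $\phi=bs-(I-M)^{-1}\rho$ for some scalar $b$. By (3),
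$$\|\phi-bs+\rho\|\le C\kappa\|\rho\|.$$
Restricting to $\ell$, where $\phi$ vanishes, gives $\|\rho\|\le2|b|\,\|s_\ell\|$, and then $r\|s\|^2=b\|s_\ell\|^2(1+O(\kappa))$. Hence $b=1+O(\gamma)$ and $\|\phi-bs+\rho\|\le C\kappa\sqrt m$. Define
$$\varepsilon_i=|r\omega_i/d-1|+|s_i-1|\quad(i\in\ell),\qquad\varepsilon_i=|rH_i-b|\quad(i\in u).$$
The preceding bounds give $\sum_i\varepsilon_i^2\le C\gamma^2m$.

*Step 2: adding one edge.* Suppose that $G'$ is obtained from $G$ by adding an edge $e=\{i,j\}$, and that both graphs lie in $\Omega$. Primes refer to $G'$.

Let $\mathrm{vol}=1^TD1=nd(1+O(d^{-1/2}))$, so that $c=1^TDh/\mathrm{vol}$. Let $g=h-c1$, whose entries are $z_i/s_i$. By the maximum principle, $\|g\|_\infty\le C$. By Lemma 1, $\|g-y\|\le C\gamma\sqrt m$. The corresponding bounds hold for $g'$.

For every vector $f$,
$$H^T\Delta f=1^TDf-\omega^Tf.$$
The choices $f=1$ and $f=h$ give $\omega^T1=\mathrm{vol}$ and $\omega^Th=c\cdot\mathrm{vol}$. Now choose $f=g'$, and use $H^T\Delta'g'=0$ and $1^TD'g'=0$. We obtain the exact identity
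$$\mathrm{vol}\cdot(c'-c)=\omega^T(h'-h)+g_i'+g_j'-(H_i-H_j)(g'_i-g'_j).\tag{6}$$
Only labeled endpoints of $e$ contribute to $\omega^T(h'-h)$. If $i\in\ell$, then $d\,(h_i'-h_i)=-\sigma_i/(2s_i^3)+O(1/d)$, which is bounded.

Let $Q_e=md\,[(c'-c)-(c_0'-c_0)]$. Multiplying (6) by $md/\mathrm{vol}=r(1+O(d^{-1/2}))$, we find
$$|Q_e|\le C\times\begin{cases}r+\varepsilon_i+\varepsilon_j,& i,j\in u,\\ 1+\varepsilon_i+\varepsilon_j,& i,j\in\ell,\\ r+\gamma+\varepsilon_i+\varepsilon_j+|g_i'-y_i|+|g_j'-y_j|,& i\in\ell,\ j\in u.\end{cases}\tag{7}$$
In the third case, up to the stated errors, the first term of (6) contributes $-\sigma_i/2$ and the last one contributes $\sigma_i$. Their sum cancels $md\,(c_0'-c_0)=\sigma_i/2$.

*Step 3: summing over the edges.* Let $F$ be $\sqrt{md}\,(c-c_0)$ clipped to $[-1,1]$ on $\Omega$, and let $F=0$ outside $\Omega$. Consider a permutation of the nodes that preserves $\ell$ and exchanges the communities. It preserves $\Omega$ and the law of $G$, and it changes the sign of $F$. So $\mathbf EF=0$.

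Let $G_e^\pm$ be $G$ with the edge $e$ present or absent, and let $p_e\le2d/n$ be the probability of $e$. The Efron–Stein inequality [5, Theorem 3.1] states that
$$\operatorname{Var}F\le\sum_ep_e(1-p_e)\,\mathbf E\big(F(G_e^+)-F(G_e^-)\big)^2 .$$
For any nonnegative function $\psi$ of the graph,
$$p_e(1-p_e)\,\mathbf E\psi(G_e^-)\le p_e\,\mathbf E\psi(G),\qquad p_e(1-p_e)\,\mathbf E\psi(G_e^+)\le\mathbf E[A_e\psi(G)].\tag{8}$$

When both $G_e^\pm$ lie in $\Omega$, the squared difference is at most $Q_e^2/(md)$. We square (7), and apply the first part of (8) to the unprimed terms and the second part to the primed terms. The total contribution is at most
$$\frac C{md}\,\mathbf E\Big[1_\Omega\Big(\frac dn\big(m^2+mn\gamma^2+n\sum_i\varepsilon_i^2\big)+\sum_id_i(g_i-y_i)^2\Big)\Big]\le C(r+\mathbf E\gamma^2)\to0.$$

If exactly one of $G_e^\pm$ lies in $\Omega$, then one of them is outside the event $\Omega_1$ of Lemma 4, or an endpoint of $e$ has degree below $\delta d$ in $G_e^-$. By (8) and Lemma 4, this contributes at most
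$$n^2\Pr(\Omega_1^c)+nd\max_i\Pr(d_i<\delta d+1)\to0.$$
Thus $\mathbf EF^2\to0$, as required. □

### 3.4 Limit law of the score

In this section, $k=k(n)\ge1$ is such that
$$rd^{k-1}\to0,\qquad\lambda=rd^k\to\lambda_\infty\in(0,\infty],\qquad\theta^k\to\vartheta\in[0,1).\tag{9}$$
The score involves three scales: the signal $S$, the local noise $\nu$ and the bias $\tau$. They are
$$S=\frac{r\theta^k}{1-\theta},\qquad\nu=\sqrt{\frac{\chi r}{d^k}},\qquad\tau=\sqrt{\frac{\chi}{4rnd}},\qquad\text{and we put }\ \Gamma=S+\nu+\tau.$$
If $\lambda_\infty=\infty$, let $Y$ be standard normal. Otherwise, let $Y=(\Pi_+-\Pi_--\lambda_\infty\vartheta)/\sqrt{\lambda_\infty}$, where $\Pi_\pm$ are independent Poisson variables with means $\lambda_\infty(1\pm\vartheta)/2$.

**Theorem 3 (Score of a typical node).** *Assume (9) and $(S,\nu,\tau)/\Gamma\to(\bar S,\bar\nu,\bar\tau)$. Then $\sigma_Rx_R/\Gamma$ converges in law to $\bar S+\bar\nu Y+\bar\tau Z$, where $Z$ is standard normal and independent of $Y$.*

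We begin with two remarks. First, $\lambda/d\to0$ implies
$$r/\sqrt d=o(\nu).\tag{10}$$
Second, the expected number of paths of length $t$ from $R$ to $\ell$ is at most $rd^t$. So, with high probability (w.h.p.), no labeled node is within distance $k-1$ of $R$. The terms with $t<k$ in (2) then vanish at $R$, and for $T\ge k$,
$$x_R=cs_R+\sum_{k\le t<T}(N^tw)_R+(N^Tz)_R .\tag{11}$$
By Proposition 2, $cs_R=c+o_P(\tau)$.

The variable $Y$ describes the vote of the nearest labels. Let $\partial_R$ be the set of nodes at distance $k-1$ from $R$, and put
$$B_R=\sigma_R\sum_{i\in\partial_R}\sum_{j\in\ell}A_{ij}\sigma_j,\qquad Y_R=\frac{B_R-\lambda\theta^k}{\sqrt{\chi\lambda}}.$$
With this notation, $d^{-k}B_R+\theta S=S+\nu Y_R$.

**Lemma 3.** *Assume (9) and $d^{k-1}\le n^{2/5}$. If $\lambda_\infty<\infty$, assume also that $p\to0$. Then $(Y_R,\sigma_Rc/\tau)$ converges in law to $(Y,Z)$.*

*Proof.* Reveal $\ell$ and the neighborhoods of depth $k-1$ of $R$ and $R'$, as defined in Appendix A.2. By Lemma 5 and the second remark, they are w.h.p. disjoint trees without labeled nodes. By (13),
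$$|\partial_R|=d^{k-1}\big(1+O_P(d^{-1/2})\big),\qquad\sigma_R\sum_{i\in\partial_R}\sigma_i=d^{k-1}\big(\theta^{k-1}+O_P(d^{-1/2})\big).$$

The edges between $\partial_R\cup\partial_{R'}$ and $\ell$ have not been revealed. Conditionally, $B_R$ and $B_{R'}$ are therefore independent, and each is the difference of two independent sums of independent Bernoulli variables. The two sums have means $\lambda(1\pm\theta^k)/2+O_P(\lambda/\sqrt d)$, where $\lambda/\sqrt d=o(\sqrt\lambda)$. The conditional variance of $B_R$ is $\chi rd\,|\partial_R|=\chi\lambda(1+o_P(1))$.

We apply the central limit theorem if $\lambda\to\infty$, and the Poisson limit theorem otherwise. It follows that $(\sigma_R,Y_R,\sigma_{R'},Y_{R'})$ converges in law to four independent variables, namely two uniform signs and two copies of $Y$.

Hence, for bounded continuous $\psi$, the variance of $\mathbf E[\psi(\sigma_R,Y_R)\mid G,\ell]$ tends to zero. Since $c$ is a function of $(G,\ell)$, the pair $(\sigma_R,Y_R)$ is asymptotically independent of $c/\tau$. Proposition 2 and the symmetry of $Z$ give the result. □

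*Proof (of Theorem 3).* It is enough to argue along subsequences. We may thus assume that $d\theta^2$ is bounded or tends to infinity, and that one of the four cases below holds. In the first two cases, we show that $\nu=o(\tau)$ and $\sigma_Rx_R=S+\sigma_Rc+o_P(\Gamma)$. Proposition 2 then gives the result, because $\sigma_R$ is independent of $c$. In the last two cases, we show that Lemma 3 applies and that
$$\sigma_Rx_R=S+\nu Y_R+\sigma_Rc+o_P(\Gamma).\tag{12}$$

*Case 1: $k$ is constant and $\nu=o(\tau)$.* Apply (11) and (5) with $T=k$.

*Case 2: $k\to\infty$ and $r\le n^{-2/5}$.* Since $d^{k-1}\le n$, both $d$ and $C^k$ are $n^{o(1)}$. Both $S$ and $\nu$ are $O(r)$, and (4) gives $(N^kz)_R=O_P(n^{o(1)}r)$. On the other hand, $r/\tau\le n^{-1/10+o(1)}$. So all these terms are negligible with respect to $\tau$, and we conclude by (11) with $T=k$.

*Case 3: $k$ is constant and $\tau=O(\nu)$.* The last relation means $d^{k-1}=O(r^2n)$. As $r\le d^{1-k}$, we get $d^{k-1}=O(n^{1/3})$. If $\lambda$ is bounded, then also $d=O(1/r)=O(\sqrt n)$, so $p\to0$. Thus Lemma 3 applies.

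Take $T=k+1$ in (11). By (5), $\sigma_R(N^{k+1}z)_R=\theta S+o_P(\Gamma)$. By Lemmas 1 and 4(i),
$$(N^k(w-y))_R=O_P(\|w-y\|_1/n)=O_P(r\kappa).$$
Here $r\kappa=\theta r^{3/2}+r/\sqrt d=o(\Gamma)$. Indeed, the second term is covered by (10). The first is $o(S)$ if $k=1$, and it is at most $r/\sqrt d$ if $k\ge2$.

It remains to evaluate $(N^ky)_R$. W.h.p., the walks of length $k$ from $R$ to $\ell$ are paths, in bijection with the edges between $\partial_R$ and $\ell$. On $\Omega$, the weight of a path $(i_0,\dots,i_k)$ in $N^k$ differs from $d^{-k}$ by $O(d^{-k}\sum_t|d_{i_t}/d-1|)$. Given that the path is present, each $|d_{i_t}/d-1|$ has expectation $O(d^{-1/2})$. The expected number of such paths is at most $\lambda$. Therefore
$$\sigma_R(N^ky)_R=d^{-k}B_R+O_P(r/\sqrt d),$$
and (12) follows from (10).

*Case 4: $k\to\infty$ and $r>n^{-2/5}$.* Now $d^{k-1}\le n^{2/5}$ and $d=n^{o(1)}$, so Lemma 3 applies. Take $T=\lceil1.1k\rceil$. Then $d^T\le n^{0.45}$, and $T=O(\log n/\log d)=o(d)$ by Assumption 2.

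Let $\bar\theta=\max\{\theta,d^{-1/4}\}$. This number stays away from one, and $r\bar\theta^k\le S+r/\sqrt d=O(S+\nu)$. We have $\theta+Cd^{-1/2}\le(1+o(1))\bar\theta$ and $T-k\ge k/10$. Hence (4) gives
$$(N^Tz)_R=o_P(r\bar\theta^k+\nu)=o_P(\Gamma).$$

By Lemma 6 in the Appendix and Lemma 4(i), replacing $w$ by $y/(1+1/d)$ in the sum in (11) produces an error $O_P(Trd^{-3/2})$. This is $o_P(\nu)$ by (10). Lemma 7 evaluates the resulting sum and gives (12). □

### 3.5 Misclassification rate and almost exact recovery

*Proof (of Theorem 2).* Every subsequence has a further subsequence along which Theorem 3 applies.

In case (i), the limit law is normal with mean $\bar S$ and variance $\bar\nu^2+\bar\tau^2$, or the point mass at $1$ if this variance vanishes. It has no atom at zero. Hence
$$\Pr(\sigma_Rx_R\le0)-\Phi\big(-S/\sqrt{\nu^2+\tau^2}\big)\to0,$$
which is the stated formula.

In case (ii), $S=O(\nu)$, so $\bar\nu+\bar\tau>0$. The limit law is then unbounded below and gives positive mass to $(-\infty,0)$. Under the additional hypotheses, $\bar\tau=0$ and $\chi\to1$. The limit variable is then a positive multiple of $\Pi_+-\Pi_-+\lambda_\infty\theta^{k+1}/(1-\theta)$, which never vanishes. □

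*Proof (of Theorem 1).* Almost exact recovery and (C1)–(C3) are statements about limits. It therefore suffices to find, inside every subsequence, a further subsequence along which they are equivalent.

Suppose that $r$ stays away from zero. Then $k_*=1$, the three conditions reduce to $d\theta^2\to\infty$, and Proposition 1 gives the equivalence.

Suppose that $r\to0$. By definition, $rd^{k_*-1}<1\le rd^{k_*}$. We may assume that both sequences converge in $[0,\infty]$.

- If $rd^{k_*-1}$ has a positive limit, then $k_*\ge2$ and (C1) fails. Recovery fails too, by Theorem 2(ii) with $k=k_*-1$.
- If $rd^{k_*-1}\to0$ and $rd^{k_*}$ has a finite limit, then (C2) fails. Recovery fails too, by Theorem 2(ii) with $k=k_*$.
- If $rd^{k_*-1}\to0$ and $rd^{k_*}\to\infty$, then (C1) holds. By Theorem 2(i), $\mathbf E\,\mathrm{err}\to0$ if and only if (C2) and (C3) hold. □

*Proof (of Corollary 1).* Parts (a) and (b) follow by substitution in Theorem 1.

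For the first claim of (c), condition (C3) gives $r\ge(nd)^{-1/3}$. Since $rd^{k_*}<d$, condition (C2) gives $k_*\le\log d/(2\log(1/\theta))$, and we recall that $r\ge d^{-k_*}$.

For the second claim, note that $K\ge1/3$.

- If $K\le4/\epsilon$, take $r=d^{-\alpha}$, with $\alpha\in[(1-\epsilon)K,(1-\epsilon/2)K]$ at distance at least $\epsilon/24$ from the integers. Then $k_*$ is bounded and (C1)–(C3) hold.
- If $K>4/\epsilon$, take $k=\lfloor(1-\epsilon/2)K\rfloor$ and $r=d^{1-\epsilon/4-k}$. Then $k_*=k$, $\theta^{2k}\ge d^{-1+\epsilon/2}$ and $nd\ge d^{3K}$. The three quantities in Theorem 1 are respectively at most $d^{-\epsilon/4}$, at least $d^{\epsilon/4}$ and at least $d^5$.

Rounding $rn$ down to an even integer changes $r$ only by a factor $1+o(1)$. □

## 4 Discussion and future works

We have characterized almost exact recovery for Label Spreading on the symmetric SBM above the connectivity threshold, and we have found the limit law of its scores when $r\to0$. The method fails in two different ways. When the local noise dominates, the nearest labels are too few to give a reliable vote. When the bias dominates, the proof of Theorem 3 shows that almost all nodes receive the sign of $c$. Neither effect is visible in the mean field model, where recovery is exact for every $r>0$ [2].

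These are limitations of the algorithm. The partition itself can be recovered almost exactly, without labels, as soon as $d\theta^2\to\infty$ (see [1]).

Several questions remain open. For $r\to0$, we used Assumption 2 both for the spectral gap and to ensure $k=o(d)$, so sparser graphs need further arguments. The regime $q/p\to0$, unequal communities and unbalanced labels are not covered. Finally, our estimates concern a typical node, and exact recovery would require large deviation versions of them.

## A Background results on SBM graphs

### A.1 Degrees and spectrum

Let $\bar A=\frac dn(11^T+\theta\sigma\sigma^T)=\mathbf EA+pI$. We rely on the following result [13, Theorem 5.2]. If the edges of a graph are independent, with probabilities at most $d'/n$ where $d'\ge\log n$, then $\|A-\mathbf EA\|\le C\sqrt{d'}$ with probability at least $1-n^{-3}$, for an absolute constant $C$.

**Lemma 4.** *Under Assumptions 1 and 2, there are constants $C,\delta>0$ such that the events*
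$$\Omega_1=\{\|A-\bar A\|\le C\sqrt d,\ \max_id_i\le6d\},\qquad\Omega=\Omega_1\cap\{\min_id_i\ge\delta d\}$$
*have the following properties. First, $\Pr(\Omega_1^c)\le2n^{-3}$ and $\max_i\Pr(d_i<\delta d+1)=o(1/(nd))$. Second, on $\Omega$:*

*(i) $\|s-1\|\le C\sqrt{n/d}$, and $\|N^t\xi\|_1\le C\|\xi\|_1$ for all $t$ and $\xi$;*

*(ii) $\|M-\theta\sigma\sigma^T/n\|\le C/\sqrt d$, $\|(I-M)^{-1}\|\le C$, and $G$ is connected;*

*(iii) the second largest eigenvalue $\mu$ of $N$ satisfies $|\mu-\theta|\le C/\sqrt d$, and the $n-2$ smallest eigenvalues are at most $C/\sqrt d$ in absolute value. There is a unit eigenvector $v$ for $\mu$, chosen independently of $\ell$, such that $\|v-\sigma/\sqrt n\|\le C/(\theta\sqrt d)$.*

*Proof.* The bound on $\Pr(\Omega_1^c)$ follows from the quoted result with $d'=2d$ and from the Chernoff bound $\Pr(d_i\ge6d)\le2^{-6d}$. For small $\delta$, the Chernoff bound also gives
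$$\Pr(d_i\le2\delta d)\le\exp\big(1-d+2\delta d\log(e/2\delta)\big).$$
This is $o(1/(nd))$ once $(1+\eta)(1-2\delta\log(e/2\delta))>1$.

On $\Omega$ we have $\sqrt\delta\le s_i\le\sqrt6$, and $\sum_i(d_i-d)^2=\|(A-\bar A)1\|^2\le Cnd$. This gives the first part of (i). The second part follows from $s^TN^t|\xi|=s^T|\xi|$.

Let $\Sigma=\operatorname{diag}(s)$, so that $N=\Sigma^{-1}A\Sigma^{-1}/d$. Since $\|\Sigma^{-1}\sigma-\sigma\|=\|\Sigma^{-1}1-1\|\le C\sqrt{n/d}$, we get $\|N-\bar A/d\|\le C/\sqrt d$. Likewise, $\big\|ss^T/\|s\|^2-11^T/n\big\|\le C/\sqrt d$.

The eigenvalues of $\bar A/d$ are $1,\theta,0,\dots,0$, and $\theta\le(1-\eta)/(1+\eta)$. So (ii) and (iii) follow from Weyl's inequality and the Davis–Kahan theorem. The graph is connected because the eigenvalue $1$ of $N$ is simple. □

### A.2 Coupling with a tree

The *neighborhood of depth $T$* of a node consists of the nodes at distance at most $T$ from it, and of the edges incident to nodes at distance less than $T$. Each of its nodes is marked with its community and with whether it is labeled.

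The *marked tree* is a Galton–Watson tree with Poisson($d$) offspring. The root $R$ has a uniform sign, and each child independently keeps the sign of its parent with probability $(1+\theta)/2$. Each node is labeled independently with probability $r$. We write $|j|$ for the depth of a node $j$.

The variance $V_t$ of $\sigma_R\sum_{|j|=t}\sigma_j$ satisfies $V_0=0$ and $V_{t+1}=d^{t+1}+(d\theta)^2V_t$. Thus $V_t\le2d^{2t-1}$. The same bound holds for the size of generation $t$, which corresponds to $\theta=1$. For any $t=t(n)$, therefore,
$$\#\{j:|j|=t\}=d^t\big(1+O_P(d^{-1/2})\big),\qquad\sigma_R\sum_{|j|=t}\sigma_j=d^t\big(\theta^t+O_P(d^{-1/2})\big).\tag{13}$$

The next lemma adapts the coupling of [15] to growing degrees.

**Lemma 5.** *If $d^T\le n^{0.45}$, the neighborhoods of depth $T$ of $R$ and $R'$ can be coupled with two independent marked trees so that, w.h.p., they are disjoint and coincide with these trees up to depth $T$.*

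*Proof.* Let $n_0=n^{0.46}$. By Markov's inequality, the two trees w.h.p. have at most $n_0$ nodes of depth at most $T$, and at most $n_0/d$ nodes of depth less than $T$. We explore the graph breadth first from both roots, and couple step by step while these bounds hold.

When a node is expanded, it has a new edge to an already discovered node with probability at most $n_0p$. Its numbers of new neighbors in the two communities are independent binomial variables, with $n/2-O(n_0)$ trials and success probabilities $p$ and $q$. They are within total variation distance $O(np^2+n_0p)=O(n_0d/n)$ of Poisson variables with means $np/2$ and $nq/2$. Finally, each discovered node is labeled with conditional probability $r+O(n_0/n)$.

Summing over at most $n_0/d$ expansions and $n_0$ discoveries, the coupling fails with probability $O(n_0^2/n)+o(1)=o(1)$. □

## B Estimates for distant labels

Throughout this appendix, we are in Case 4 of the proof of Theorem 3. In particular,
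$$k\to\infty,\qquad n^{-2/5}<r\le d^{-10},\qquad d=n^{o(1)},\qquad T=\lceil1.1k\rceil=o(d),\qquad d^T\le n^{0.45}.$$

### B.1 A sharper estimate of $w$

**Lemma 6.** *We have $\|w-y/(1+1/d)\|_1=O_P(md^{-3/2})$.*

*Proof.* Let $\zeta$ be the restriction to $\ell$ of $y-w-Nw-N^2w$. By (2), $\zeta=(cs+N^3z)_\ell$. Proposition 2 gives $c=O_P(n^{-3/10})$. By Lemmas 1, 2 and 4,
$$\|N^3z\|\le|v^Tz|+Cd^{-3/2}\|z\|=O_P(d^{-3/2}\sqrt m).$$
Hence $\|\zeta\|_1\le\sqrt m\,\|\zeta\|=O_P(md^{-3/2})$.

Let $\ell'$ be the set of labeled nodes that are within distance two of another labeled node. Then $\mathbf E|\ell'|\le2mrd^2$. By the Cauchy–Schwarz inequality, these nodes contribute at most $\sqrt{|\ell'|}\,(\|w\|+\sqrt m)=O_P(md^{-4})$ to the norm in the statement.

For $j\in\ell\setminus\ell'$, we have $\zeta_j=\sigma_j-(1+(N^2)_{jj})w_j$. Therefore
$$\Big|w_j-\frac{\sigma_j}{1+1/d}\Big|\le|\zeta_j|+\Big|(N^2)_{jj}-\frac1d\Big|.$$
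On $\Omega$,
$$\sum_{j=1}^n\Big|(N^2)_{jj}-\frac1d\Big|\le\sum_{i,j}\frac{A_{ij}}{d_j}\Big|\frac1{d_i}-\frac1d\Big|\le\frac1{\delta d^2}\sum_i|d_i-d|\le Cnd^{-3/2}.$$
These terms depend on $G$ only, so their sum over $j\in\ell$ is $O_P(md^{-3/2})$. □

### B.2 Random walk on the tree

**Lemma 7.** *The sum $\Lambda=\sum_{k\le t<T}(N^ty)_R$ satisfies $\sigma_R\Lambda=S+\nu Y_R+o_P(S+\nu)$.*

*Proof.* Both $\Lambda$ and $Y_R$ are determined by the neighborhood of depth $T$ of $R$. By Lemma 5, we may compute on the marked tree, and by symmetry we may take $\sigma_R=1$. Since $\Omega$ holds w.h.p., all tree nodes of depth less than $T$ w.h.p. have degree in $[\delta d,6d]$. The deterministic bounds below are stated on this event.

Let $\xi_j$ be the indicator that $j$ is labeled, and let $P=D^{-1}A$. W.h.p. no node of depth less than $k$ is labeled, and then
$$\Lambda=\sum_{k\le|j|<T}a_j\sigma_j\xi_j,\qquad a_j=\sqrt{\frac{d_R}{d_j}}\sum_{k\le t<T}(P^t)_{Rj},\qquad B_R=\sum_{|j|=k}\sigma_j\xi_j .$$
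Unless specified otherwise, sums over $j$ run over $k\le|j|<T$.

*Step 1: the weights.* Let $\pi_j$ be the product of $1/d_i$ over the strict ancestors $i$ of $j$. This is the probability that the walk goes straight from $R$ to $j$. Put $\varrho=1/(\delta d)$, so that $T\varrho\to0$. For $t<T$,
$$(1-\varrho)^T\le\sum_{|j|=t}\pi_j\le1.\tag{14}$$

Stop the walk when it reaches depth $T$. Each step goes towards the root with probability at most $\varrho$. By the gambler's ruin estimate, the walk started at a node ever reaches its parent with probability at most $2\varrho$. So it returns to its starting point with probability at most $3\varrho$.

For the walk started at $R$, the expected number of visits to $R$ is therefore at most $1/(1-3\varrho)$. The expected number of visits to a child of $i$ is at most $1/(d_i(1-3\varrho))$ times the expected number of visits to $i$. By induction,
$$\pi_j\le\sum_{k\le t<T}(P^t)_{Rj}\le(1-3\varrho)^{-T}\pi_j .$$
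Hence, uniformly in $j$,
$$|a_j/\pi_j-1|\le C|d_R/d-1|+C|d_j/d-1|+o(1),\qquad a_j\le C\pi_j.\tag{15}$$

If $\Pi$ is Poisson($d$), then $\mathbf E[\Pi/(\Pi+1)^2]\le1/d$ and $\mathbf E[1_{\Pi\ge1}/\Pi]=(1+o(1))/d$. By the branching property, $\mathbf E\sum_{|j|=t}\pi_j^2\le(1+o(1))d^{-t}$, uniformly in $t$. Generation $k$ has mean size $d^k$, and (14) gives $\mathbf E\sum_{|j|=k}\pi_j\to1$. Expanding the square, we obtain
$$\mathbf E\sum_{|j|=k}(\pi_j-d^{-k})^2=o(d^{-k}).$$

Now $d_R/d\to1$ in probability. Moreover, given the tree up to depth $|j|$, which determines $\pi_j$, the variable $d_j-1$ is Poisson($d$). Put $\tilde a_j=a_j-d^{-k}1_{|j|=k}$. The preceding moment bounds, together with (14), (15) and $T-k\to\infty$, give
$$\sum_j\tilde a_j^2=o_P(d^{-k}),\qquad\sum_ja_j\theta^{|j|}=\big(1+o_P(1)\big)\frac{\theta^k}{1-\theta}.\tag{16}$$

*Step 2: the signs.* Given the unmarked tree, $\sigma_j$ has mean $\theta^{|j|}$. Suppose that the last common ancestor of $j$ and $j'$ has depth $t$. The covariance of $\sigma_j$ and $\sigma_{j'}$ is zero if $t=0$. Otherwise it is at most $\bar\theta^{|j|+|j'|-2t}$, where $\bar\theta=\max\{\theta,d^{-1/4}\}$.

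In each generation, the descendants of a node of depth $t$ have total $\pi$-weight at most $\varrho^t$. The conditional variance of $\sum_ja_j\sigma_j$ is therefore at most
$$C\sum_j\pi_j\bar\theta^{|j|}\,\sum_{t\ge1}\big(\varrho/\bar\theta^2\big)^t\,\sum_{t'\ge k}\bar\theta^{t'}\le C\,\bar\theta^{2k}/\sqrt d .$$
Recall that $r\bar\theta^k=O(S+\nu)$. With (16), we get $r\sum_ja_j\sigma_j=S+o_P(S+\nu)$. By (13) and (10), it follows that
$$r\sum_j\tilde a_j\sigma_j=S-r\theta^k+o_P(S+\nu)=\theta S+o_P(S+\nu).$$

*Step 3: the labels.* Given the tree and the signs, the variable $\sum_j\tilde a_j\sigma_j\xi_j$ has mean $r\sum_j\tilde a_j\sigma_j$. Its variance is at most $r\sum_j\tilde a_j^2=o_P(\nu^2)$. Since this variable w.h.p. equals $\Lambda-d^{-k}B_R$, Chebyshev's inequality gives
$$\Lambda=d^{-k}B_R+\theta S+o_P(S+\nu)=S+\nu Y_R+o_P(S+\nu).\qquad\square$$
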